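\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\hat{G}_{k,N,q}}
\newcommand{\M}{\hat{M}_{r,N}}

\begin{document}

\title{A short proof of consistency in R\'{e}nyi entropy estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R\'{e}nyi entropy of a density on $\R^m$ can be estimated from nearest neighbour distances. For orders $0<q<1$, the underlying estimator of $\int f^q$ is known to be asymptotically unbiased and $L^2$-consistent under moment conditions. Existing proofs combine a law of large numbers for stabilizing functionals with the subadditivity of Euclidean functionals. In this paper we give a short self-contained proof that uses neither. It consists of a count of isolated sample points, the Poisson limit of multinomial probabilities, and dominated convergence. The same argument weakens the moment threshold for $L^2$-consistency when $q>1/2$ from $2m(1-q)/(2q-1)$ to $2m(1-q)$, which is best possible.
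\end{abstract}

\section{Introduction}
\label{sec:intro}

Entropy quantifies how widely a probability distribution is spread, and many statistical procedures require it to be estimated from a sample. For a density $f$ on $\R^m$, the \emph{R\'{e}nyi entropy} of order $q\in(0,1)$ is
\[
H_q(f)=\frac{1}{1-q}\log G_q(f),
\quad\text{where}\quad
G_q(f)=\int_{\R^m}f^q(x)\,dx.
\]
Cadirci, Evans, Leonenko and Seleznjev \cite{cadirci2021} construct goodness-of-fit tests from a nearest neighbour estimator of $G_q(f)$. Their main theorem, Theorem~\ref{thm:main} below, asserts that this estimator is asymptotically unbiased and converges in mean square. Our purpose is to give an elementary proof of that theorem.

The estimator is due to Leonenko, Pronzato and Savani \cite{leonenko2008}, who extended the method of \cite{kozachenko1987}. The theorem is stated in \cite{leonenko2010}, and is proved by Penrose and Yukich \cite[Theorem~2.3]{penrose2011} and, along the same lines, in \cite{cadirci2021} and \cite{cadirci2025}. These proofs first invoke a general law of large numbers for stabilizing functionals \cite{penrose2003,penrose2013}, whose limit is evaluated in \cite{wade2007}. They then verify its moment hypothesis by iterating a subadditivity relation over dyadic annuli, applying a growth bound from \cite{yukich1998} on each annulus, proving that the resulting series converges, and estimating the farthest sample point separately.

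We work instead with the proportion of sample points whose $k$th nearest neighbour lies beyond a given distance. The estimator is an integral of this proportion. Since a proportion is bounded, its law of large numbers needs no moment hypothesis and reduces to a calculation with two points. A counting argument in a single ball then allows us to pass to the limit under the integral. The deepest result we quote is Lebesgue's differentiation theorem.

The ingredients have precedents. Packing arguments for nearest neighbour distances in a bounded set are standard, see \cite{liitiainen2008} and \cite{biau2015}. Counting long edges in order to bound a power-weighted sum is a device used for minimal spanning trees by Steele \cite{steele1988}. Empirical distributions of nearest neighbour volumes were studied in \cite{bickel1983}, and Poisson limits around one or two points underlie \cite{kozachenko1987}, \cite{penrose2003} and \cite{leonenko2008}. What we add is a deterministic bound in terms of a \emph{sample} moment (Lemma~\ref{lem:count}), which deals with unbounded support in one step. We are not aware of an earlier statement of this bound or of Corollary~\ref{cor:sharp}.

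Section~\ref{sec:nn} contains two lemmas on nearest neighbour distances. Section~\ref{sec:est} states the theorem and completes its proof. The last two sections are not needed for that proof: Section~\ref{sec:moment} gives the exact moment condition for $L^p$ convergence, and Section~\ref{sec:tests} applies it to the test for the Student distribution.

\section{Nearest neighbour distances}
\label{sec:nn}

Let $X,X_1,X_2,\ldots$ be independent random vectors in $\R^m$ with density $f$. Fix an integer $k\geq1$. For $N>k$ and $i\leq N$, let $\rho_{i,k,N}$ be the $k$th smallest of the distances $\|X_i-X_j\|$, where $j\leq N$ and $j\neq i$. We write $\B(x,R)$ for the closed ball with centre $x$ and radius $R$, and $V_m$ for the volume of $\B(0,1)$.

\begin{definition}\label{def:isolated}
Given $t>0$, define $\delta=\delta_N(t)>0$ by $(N-1)V_m\delta^m=t$. The sample point $X_i$ is \emph{isolated} if $\rho_{i,k,N}>\delta$, that is, if fewer than $k$ of the other sample points lie in $\B(X_i,\delta)$. The proportion of isolated points is
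\[
F_N(t)=\frac1N\sum_{i=1}^N\mathbf{1}\big\{(N-1)V_m\rho_{i,k,N}^m>t\big\}.
\]
\end{definition}

\subsection{A counting bound}

\begin{lemma}\label{lem:count}
Let $r>0$, $\theta=r/(m+r)$ and $\M=\frac1N\sum_{i=1}^N\|X_i\|^r$. For every realization of the sample and every $t>0$,
\[
F_N(t)\leq A\,\M^{1-\theta}\,t^{-\theta},
\quad\text{where } A=k+1+4^mkV_m.
\]
\end{lemma}

\begin{proof}
We may assume $\M>0$, since otherwise all points coincide and $F_N(t)=0$. By Definition~\ref{def:isolated},
\begin{itemize}
\item[($*$)] a set of diameter at most $\delta$ that contains an isolated point contains at most $k$ sample points.
\end{itemize}
For $R>0$, let $J$ be the number of isolated points in $\B(0,R)$, and let $n$ be the number of sample points outside $\B(0,R)$. Then $NF_N(t)\leq J+n$ and $n\leq N\M R^{-r}$.

Suppose $\delta\leq2R$. The balls of radius $\delta/2$ around these $J$ isolated points lie in $\B(0,2R)$, and by ($*$) applied to $\B(z,\delta/2)$, no point $z$ belongs to more than $k$ of them. Comparing volumes gives
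\[
J\leq k(4R/\delta)^m\leq 4^mkV_mNR^m/t.
\]
Suppose instead that $\delta>2R$ and $J>0$. By ($*$), the ball $\B(0,R)$ contains at most $k<N$ sample points, so $n\geq1$ and $J\leq k\leq kn$.

In all cases, therefore,
\[
F_N(t)\leq(k+1)\,\frac{\M}{R^{r}}+4^mkV_m\,\frac{R^m}{t}.
\]
When $R^{m+r}=t\M$, both fractions are equal to $\M^{1-\theta}t^{-\theta}$.
\end{proof}

\subsection{A Poisson limit}

Put
\[
Q(\lambda)=e^{-\lambda}\sum_{a=0}^{k-1}\frac{\lambda^a}{a!}
\quad\text{and}\quad
F(t)=\E\big[Q(tf(X))\big].
\]

\begin{lemma}\label{lem:poisson}
For every density $f$ and every $t>0$, $F_N(t)\to F(t)$ in $L^2$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $I_i$ be the indicator that $X_i$ is isolated, and let $\mu_N(x)=\int_{\B(x,\delta)}f$. Lebesgue's differentiation theorem says that for almost every $x$, the average of $f$ over $\B(x,\delta)$ tends to $f(x)$ as $\delta\to0$. At such a point, $N\mu_N(x)\to tf(x)$.

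Condition on $X_1=x$ and $X_2=y$, where $x\neq y$ are two such points. For large $N$ the balls $\B(x,\delta)$ and $\B(y,\delta)$ are disjoint, so they contain exactly $a$ and $b$ further sample points, respectively, with probability
\[
\frac{(N-2)!}{a!\,b!\,(N-2-a-b)!}\,
\mu_N(x)^a\mu_N(y)^b\big(1-\mu_N(x)-\mu_N(y)\big)^{N-2-a-b}.
\]
As $N\to\infty$ this tends to
\[
e^{-tf(x)}\frac{(tf(x))^a}{a!}\cdot e^{-tf(y)}\frac{(tf(y))^b}{b!}.
\]
Summing over $0\leq a,b<k$ and integrating against $f(x)f(y)$, we obtain $\E[I_1I_2]\to F(t)^2$ by bounded convergence. The same calculation with one ball and binomial probabilities gives $\E[I_1]\to F(t)$. By symmetry,
\[
\E[F_N(t)]=\E[I_1]\to F(t),
\qquad
\E[F_N(t)^2]=\frac{\E[I_1]}{N}+\frac{N-1}{N}\,\E[I_1I_2]\to F(t)^2,
\]
and the lemma follows.
\end{proof}

\section{Estimation of R\'{e}nyi entropy}
\label{sec:est}

The estimator of $G_q(f)$ considered in \cite{leonenko2008} and \cite{cadirci2021} is
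\begin{equation}\label{eq:estimator}
\G=\frac{\Gamma(k)}{\Gamma(k+1-q)}\cdot\frac1N\sum_{i=1}^N\big[(N-1)V_m\rho_{i,k,N}^m\big]^{1-q}.
\end{equation}

\begin{definition}
Write $M_r(f)=\E\|X\|^r$. The \emph{critical moment} $r_c(f)$ is the supremum of those $r\geq0$ for which $M_r(f)$ is finite. In particular, $M_r(f)<\infty$ whenever $0<r<r_c(f)$.
\end{definition}

We can now state the main theorem of \cite{cadirci2021}, which is Theorem~6 there.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$ and $k\geq1$.
\begin{enumerate}
\item If
\begin{equation}\label{eq:cond1}
r_c(f)>\frac{m(1-q)}{q},
\end{equation}
then $\E[\G]\to G_q(f)$ as $N\to\infty$.
\item If $q>1/2$ and
\begin{equation}\label{eq:cond2}
r_c(f)>\frac{2m(1-q)}{2q-1},
\end{equation}
then $\E\big[(\G-G_q(f))^2\big]\to0$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The statement in \cite{cadirci2021} also assumes $G_q(f)<\infty$. We omit this assumption because the proof derives it from \eqref{eq:cond1}.
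\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=\Gamma(k)/\Gamma(k+1-q)$ and $w(t)=c(1-q)t^{-q}$, so that $\int_0^yw(t)\,dt=cy^{1-q}$. Let $Z$ be a $\mathrm{Gamma}(k,1)$ variable independent of $X$. Then $\Prob(Z>\lambda)=Q(\lambda)$ and $\E[Z^{1-q}]=1/c$. Hence $Y=Z/f(X)$ satisfies $\Prob(Y>t)=F(t)$ and $c\,\E[Y^{1-q}]=G_q(f)$. By \eqref{eq:estimator} and Tonelli's theorem,
\begin{equation}\label{eq:integrals}
\G=\int_0^\infty F_N(t)w(t)\,dt
\quad\text{and}\quad
G_q(f)=\int_0^\infty F(t)w(t)\,dt.
\end{equation}

\emph{Statement 1.} Take any $r>m(1-q)/q$ with $M_r(f)<\infty$. The inequality for $r$ is equivalent to $\theta+q>1$, where $\theta=r/(m+r)$. Hence
\[
K=\int_0^\infty\min\{1,At^{-\theta}\}\,w(t)\,dt
\]
is finite, and for $s>0$ the substitution $t=s^{m/r}u$ shows that the function $g_s(t)=\min\{1,As^{1-\theta}t^{-\theta}\}$ satisfies
\begin{equation}\label{eq:scaling}
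\int_0^\infty g_s(t)w(t)\,dt=Ks^{m(1-q)/r}.
\end{equation}
Put $s=M_r(f)$. Lemma~\ref{lem:count}, Jensen's inequality and the bound $F_N\leq1$ give $\E[F_N(t)]\leq g_s(t)$. Letting $N\to\infty$ and using Lemma~\ref{lem:poisson}, we also get $F(t)\leq g_s(t)$. Thus $G_q(f)<\infty$, and by \eqref{eq:integrals},
\begin{equation}\label{eq:L1}
\E\big|\G-G_q(f)\big|\leq\int_0^\infty\E\big|F_N(t)-F(t)\big|\,w(t)\,dt\longrightarrow0,
\end{equation}
because the integrand tends to zero by Lemma~\ref{lem:poisson} and is dominated by $2g_sw$.

\smallskip
\emph{Statement 2.} For $1/2<q<1$ we have
\[
\frac{2m(1-q)}{2q-1}>2m(1-q)>\frac{m(1-q)}{q},
\]
so by \eqref{eq:cond2} we may choose $r$ above with $p=r/(m(1-q))>2$. Lemma~\ref{lem:count}, together with \eqref{eq:integrals} and the case $s=\M$ of \eqref{eq:scaling}, yields
\begin{equation}\label{eq:pathwise}
\G\leq K\,\M^{\,m(1-q)/r},
\end{equation}
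and therefore $\E[\G^{\,p}]\leq K^pM_r(f)$. The error $D_N=\G-G_q(f)$ is thus bounded in $L^p$. By H\"older's inequality and \eqref{eq:L1},
\[
\E[D_N^2]\leq\big(\E|D_N|\big)^{\frac{p-2}{p-1}}\big(\E|D_N|^p\big)^{\frac{1}{p-1}}\longrightarrow0.
\qedhere
\]
\end{proof}

\section{Moment conditions}
\label{sec:moment}

The derivation of \eqref{eq:pathwise} is valid for all $q\in(0,1)$ and $r>m(1-q)/q$. The inequality is a sample analogue, with a non-optimal constant, of the moment-entropy inequalities \cite{lutwak2004}, and it resembles Pierce's lemma in quantization theory \cite{graf2000}. It controls the moments of the whole average \eqref{eq:estimator}, whereas the earlier proofs control those of a single summand. This is why our proof of statement~2 used only $r_c(f)>2m(1-q)$. More precisely, we have the following.

\begin{corollary}\label{cor:sharp}
Let $q\in(0,1)$, $k\geq1$ and $1\leq p<\infty$, and assume \eqref{eq:cond1}. Then $\G\to G_q(f)$ in $L^p$ if and only if $M_{pm(1-q)}(f)<\infty$.
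\end{corollary}

\begin{proof}
If this moment is finite, there is an $r\geq pm(1-q)$ with $r>m(1-q)/q$ and $M_r(f)<\infty$. By \eqref{eq:pathwise}, $\G^{\,p}\leq K^p(1+\M)$. Averages of identically distributed integrable variables are uniformly integrable, so the variables $\G^{\,p}$ are too. With \eqref{eq:L1}, this gives convergence in $L^p$.

For the converse we adapt an argument given by Devroye and Gy\"orfi \cite{devroye2021} for Shannon entropy. Choose $R$ with $\beta=\Prob(\|X\|\leq R)>0$. If $\|X_1\|\geq2R$ and $X_2,\ldots,X_N\in\B(0,R)$, then $\rho_{1,k,N}\geq\|X_1\|/2$. Keeping only the first term of \eqref{eq:estimator}, we find a constant $c_N>0$ such that
\[
\E[\G^{\,p}]\geq c_N\,\beta^{N-1}\,\E\big[\|X\|^{pm(1-q)}\mathbf{1}\{\|X\|\geq2R\}\big].
\]
If $M_{pm(1-q)}(f)=\infty$, the right-hand side is infinite for every $N>k$.
\end{proof}

\section{Tests for the Student distribution}
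\label{sec:tests}

In the form given in \cite{cadirci2025}, the test for the multivariate Student distribution with $\nu>2$ degrees of freedom uses $\G$ with $q=1-2/(\nu+m)$. Under the null hypothesis $f(x)$ is of order $\|x\|^{-\nu-m}$ at infinity, so $M_r(f)$ is finite exactly when $r<\nu$. Condition \eqref{eq:cond1} then reduces to $\nu>2$, and the hypotheses of statement~2 of Theorem~\ref{thm:main} reduce to $\nu>4$.

By Corollary~\ref{cor:sharp}, $\G$ is in fact $L^2$-consistent under the null hypothesis if and only if
\[
\nu(\nu+m)>4m.
\]
In dimensions one and two this holds for every $\nu>2$.

\end{document}
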